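\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}_2}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\spn}{span}

\title{Low-Rank Signing of Tensors: A Gluing Theorem and\\ the Complexity of Squared Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signing of a nonnegative tensor $M$ is a real tensor $Y$ with $|Y|=M$ entrywise. Finding a signing in a low-rank tree format (tensor train, Tucker or hierarchical Tucker) is the exact representation problem for real Born machines and other squared tree tensor networks. For matrices, it is the low-rank matrix signing problem. Suppose that each unfolding used by the format has a signing of rank at most $r$, where the signs may change from one unfolding to the next. We prove that a single signing then has rank at most $r2^{r^2}$ at all these unfoldings, whatever the number and the sizes of the modes. A loss that is exponential in a power of $r$ is unavoidable: in the tensor-train and Tucker formats, rank $2^{\Omega(r^{0.58})}$ can be necessary. We also study the computational problem in which $M^{\circ 2}$ is given as a tensor train with rational cores written in binary. In contrast with the matrix case, deciding whether a signing of tensor-train rank at most $r$ exists is NP-hard for every fixed $r\geq 36$. On the other hand, an algorithm that is fixed-parameter tractable in $r$ either rules out such a signing or constructs one of tensor-train rank at most $r2^{r^2}$. No genericity is assumed.
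\end{abstract}

\section{Introduction}\label{sec:intro}

Nonlinear matrix decompositions represent data by applying a scalar function to the entries of a low-rank matrix~\cite{saul}. A basic example is entrywise power matrix factorization (EPMF), $X=|WH|^{\circ p}$. Its exact version amounts to low-rank matrix signing (LRMS): attach signs to the entries of $M=X^{\circ 1/p}$ so that the rank becomes at most $r$. The least attainable rank is the \emph{signless rank} of $M$~\cite{goucha}, also known as the \emph{square root rank} of $M^{\circ2}$~\cite{fawzi,leewei}. Gillis, Saha, Sicilia and Vandaele~\cite{gssv} recently showed that LRMS is strongly NP-hard, that it takes polynomial time for fixed $r$, and that it is fixed-parameter tractable (FPT) in $r$ on generic inputs.

One of the main uses of squaring is to guarantee that a probabilistic model is nonnegative. Such a model has many variables, so the object to be represented is a tensor with many modes. Real Born machines~\cite{han,glasser} and the related squared circuits~\cite{loconte24} write it as $X=Y^{\circ2}$, where $Y$ is a tensor train~\cite{oseledets} or another tree tensor network~\cite{hackbusch,grasedyck}.

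Without the square, the theory of these formats reduces to matrices. Each edge of the tree splits the modes into two groups and so defines a matrix, called an unfolding. The least possible dimension of the edge is the rank of this unfolding, and all these minima are attained at once~\cite{oseledets,grasedyck}. With the square, one direction survives: the dimension of an edge is at least the square root rank of the corresponding unfolding of $X$. This inequality is the source of lower bounds for Born machines~\cite{glasser} and squared circuits~\cite{loconte25}.

The converse is not clear. Solving LRMS on each unfolding gives one sign pattern per edge, and these patterns need not agree. Even for the all-ones tensor, a signing that has rank one at one edge can have arbitrarily large rank at another. The ordinary ranks of $X$ do not help either, because matrices of rank two can have full square root rank~\cite{fawzi}. This leaves two questions. Can low-rank signings of the separate unfoldings be glued into one, at a cost that does not grow with the number of modes? And does the fixed-rank tractability found in~\cite{gssv} extend to tensors given in compressed form? We are not aware of earlier answers to either question.

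\subsection{Contribution of the paper}

Our main result answers the first question for every tree format. Two further results determine the order of the loss, up to the power of $r$ in the exponent, and answer the second question for tensor trains (TT).

\begin{enumerate}
\item \textbf{Gluing} (Theorem~\ref{thm:glue}). If each unfolding used by a tree format has signless rank at most $r$, then one signing has rank at most $r2^{r^2}$ at all of them. The bound does not depend on the tree, on the number of modes, or on their sizes. In particular, a family of distributions has real Born machines of bounded TT rank if and only if its TT unfoldings have bounded square root rank.

\item \textbf{The cost of gluing} (Theorem~\ref{thm:lower}). In the TT and Tucker formats, rank $2^{\Omega(r^{0.58})}$ can be necessary. Thus the best lower bound obtainable from the square root rank of one of these unfoldings can be polylogarithmic in the true rank.

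\item \textbf{Complexity} (Theorems~\ref{thm:hard} and~\ref{thm:algo}). Let $X\geq0$ be given by rational TT cores written in binary. Deciding whether $X=Y^{\circ2}$ for some $Y$ of TT rank at most $r$ is NP-hard for every fixed $r\geq36$. The problem becomes FPT in $r$ if the output may have TT rank $r2^{r^2}$.
\end{enumerate}

All results concern exact representations by real tensors. Table~\ref{tab:summary} compares them with the matrix case.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Matrices & Tensor trains\\ \hline
Worst-case rank needed when each & $r$ & at most $r2^{r^2}$ (Section~\ref{sec:gluing})\\
unfolding has signless rank $\leq r$ & & at least $2^{\Omega(r^{0.58})}$ (Section~\ref{sec:lower})\\ \hline
Deciding rank $\leq r$, for $r$ fixed & polynomial~\cite{gssv} & NP-hard for $r\geq36$ (Section~\ref{sec:hard})\\ \hline
Excluding rank $r$ or reaching rank $r2^{r^2}$ & & FPT in $r$ (Section~\ref{sec:algo})
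\end{tabular}
\caption{Low-rank signing of matrices and of tensor trains.}
\label{tab:summary}
\end{table}

\subsection{Proof overview and algorithmic ideas}

\paragraph{Hardness.} We reduce \textsc{Partition} to completing a partial $\pm1$ tensor to TT rank two. The rank constraints force the completion to choose one bit at each mode, and to take the value $-1$ on the word formed by these bits. That value is permitted only on solutions of \textsc{Partition}. Two extra modes turn the completion problem into a signing problem.

\paragraph{Gluing.} We do not try to match the given sign patterns. For each unfolding of $X=M^{\circ2}$, we take the smallest set that contains its rows and is defined by equations of degree at most $2^{r-1}$. This set has at most $2^{r^2}$ irreducible components. On each component, the square roots of the coordinates are algebraic functions that span a space of dimension at most $r$. An element of a field has at most two square roots, so this space does not depend on any choice of signs. We connect the spaces along the tree by ring homomorphisms, which send square roots to square roots. No rank is lost from one edge to the next.

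The starting point is the linearization $(w^\top h)^2=\langle ww^\top,hh^\top\rangle$ used in~\cite{gssv}. Bell and Smertnig~\cite{bell} use the components of an invariant set as the states of an automaton, in their case for finite unions of subspaces. Our algorithm finds the equations of bounded degree by linear algebra, as in the analysis of affine programs~\cite{mos}.

\paragraph{Lower bound.} From two low-rank tensors with disjoint supports, we build a tensor whose unfoldings are easy to sign one at a time. Any common signing yields a low-rank tensor over $\F$ that separates the two supports. A recursive construction makes separation expensive. To prove this, we compare the rank of a test matrix before and after an entrywise product, in the spirit of the rank method of Razborov~\cite{razborov} and of Pitassi and Robere~\cite{pitassi}.

\subsection{Outline and notation of the paper}

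Section~\ref{sec:hard} contains the hardness result, Section~\ref{sec:positive} the gluing theorem and the algorithm, and Section~\ref{sec:lower} the lower bound. These three sections can be read independently. Section~\ref{sec:concl} lists open questions. The standard facts (A1)--(A5) that we use from algebraic geometry are stated in Appendix~\ref{app:facts}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\circ$ for entrywise products and powers, $e_l$ for the unit vectors, and $X(u,:)$ for a row of a matrix. Let $Y$ be a tensor indexed by $[d_1]\times\dots\times[d_n]$. A \emph{cut} is a set $A\subseteq[n]$. The \emph{unfolding} $Y_A$ is the matrix whose rows are indexed by the modes in $A$ and whose columns are indexed by the other modes. Its rank is the rank of $Y$ \emph{at} $A$. A \emph{signing} of $M\geq0$ is a real $Y$ with $|Y|=M$.

A family of cuts is \emph{laminar} if any two members are nested or disjoint. The cuts defined by the edges of a rooted tree form such a family. The \emph{TT rank} is the largest rank at a prefix cut $[j]$, and the \emph{Tucker rank} is the largest rank at a singleton cut $\{j\}$. Over any field, the TT rank is at most $r$ if and only if
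\[
Y(a_1,\dots,a_n)=G_1(a_1)G_2(a_2)\cdots G_n(a_n)
\]
for some matrices $G_j(a)$, the \emph{cores}, with at most $r$ rows and columns.

\section{NP-hardness of tensor-train signing with \texorpdfstring{$r$}{r} fixed}\label{sec:hard}

We consider the following two problems, with numbers written in binary. The first is NP-complete~\cite{garey}.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}\textsc{Partition.}

\emph{Given:} positive integers $s_1,\dots,s_m$.

\emph{Question:} is there $x\in\{0,1\}^m$ for which $s(x):=\sum_j(-1)^{x_j}s_j$ is zero?
\end{minipage}}

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}\textsc{TT-Signing.}

\emph{Given:} an integer $r\geq1$ and rational TT cores of a tensor $X$, promised to be nonnegative.

\emph{Question:} is there a real tensor $Y$ of TT rank at most $r$ with $Y^{\circ2}=X$?
\end{minipage}}

\subsection{A sign completion problem}

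Fix an instance of \textsc{Partition}. Consider tensors indexed by words $w=w_0w_1\cdots w_m$ over the alphabet $\{0,1,*,\#,\bot\}$. Define $\Phi$ and $\Psi$ on four disjoint sets of words by the table below, and let both be zero elsewhere.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{l|c|c}
w & \Phi(w) & \Psi(w)\\ \hline
*^{m+1} & 1 & -1\\
\text{any word that contains $\bot$ but not $\#$} & 1 & 1\\
*^{j-1}\,\#\,b\,*^{m-j},\ \text{ with } j\in[m],\ b\in\{0,1\} & 1 & (-1)^b\\
*\,x,\ \text{ with } x\in\{0,1\}^m & s(x) & s(x)
\end{array}
\]
The first line has TT rank one, and the second is a difference of two rank-one tensors. The third is computed by an automaton with three states (before $\#$, just after $\#$, after $b$). The fourth is a running sum and has TT rank at most two. Hence $\Phi$ and $\Psi$ have integer cores of size at most $8$, computable in polynomial time. Call a $\pm1$ tensor $\sigma$ \emph{admissible} if $\sigma\circ\Phi=\Psi$.

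\begin{lemma}\label{lem:completion}
An admissible tensor of TT rank at most two exists if and only if the \textsc{Partition} instance has a solution.
\end{lemma}

\begin{proof}
\textbf{If part.} Let $s(x)=0$. Put $\delta(w)=1$ if $w_0\in\{*,\#\}$ and $w_j\in\{*,\#,x_j\}$ for all $j\in[m]$, and $\delta(w)=0$ otherwise. This tensor has rank one, so
\[
\sigma(w)=\bigl(1-2\delta(w)\bigr)\prod_{j\in[m]:\ w_{j-1}=\#}(-1)^{1+x_j}
\]
has TT rank at most two. It equals $-1$ on the first line of the table and $1$ on the second. On the third it equals $(-1)^{1+b+x_j}(-1)^{1+x_j}=(-1)^b$. On the fourth it equals $1$, except at the word $*x$, where $\Phi=\Psi=0$.

\textbf{Only if part.} We first observe that if $f,g$ are independent $\pm1$ vectors, then the only $\pm1$ vectors in their span are $\pm f$ and $\pm g$. Indeed, if $\lambda f+\mu g$ is one, then $|\lambda+\mu|=|\lambda-\mu|=1$, so $\lambda\mu=0$.

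Let $\sigma$ be admissible with TT rank at most two, and let $j\in[m]$. Take the unfolding with rows $w_0\cdots w_{j-1}$, and keep only the columns that do not contain $\#$. The row $\bot^j$ is all ones. The row $*^j$ equals $-1$ in the all-$*$ column and $1$ in the all-$\bot$ column. So every row is, up to sign, one of these two. This has two consequences.
\begin{itemize}
\item The row $*^{j-1}\#$ takes opposite values in the columns $0*^{m-j}$ and $1*^{m-j}$. Hence so does the row $*^j$. Choose $x_j\in\{0,1\}$ with $\sigma(*^jx_j*^{m-j})=-1$.
\item A row without $\#$ equals $1$ in the all-$\bot$ column. If it equals $-1$ in the all-$*$ column, it therefore coincides with the row $*^j$.
\end{itemize}
It follows that $\sigma(*x_1\cdots x_{j-1}*^{m-j+1})=-1$ implies $\sigma(*x_1\cdots x_j*^{m-j})=-1$. Starting from $\sigma(*^{m+1})=-1$, we obtain $\sigma(*x)=-1$. By admissibility, $s(x)=0$.
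\end{proof}

\subsection{From sign completion to signing}

\paragraph{The reduction.} Let $F$ be the $37\times19$ matrix whose rows are $e_1,\dots,e_{19}$, followed by $e_1+e_2,\dots,e_{18}+e_{19}$. We add a first and a last mode, both of size $37$. For a $\pm1$ tensor $\sigma$, define
\[
N_\sigma(:,w,:)=F\,\diag\bigl(\underbrace{1,\dots,1}_{9},\ \Phi(w),\ \underbrace{\sigma(w),\dots,\sigma(w)}_{9}\bigr)\,F^\top .
\]
The entry in position $(19+l,19+l)$ is the sum of the diagonal terms $l$ and $l+1$. Every other entry is zero or a single diagonal term. So the only entry whose modulus depends on $\sigma$ is $\Phi(w)+\sigma(w)$, in position $(29,29)$. If $\sigma$ is admissible, this modulus is $|1+\Psi(w)|$.

Let $N$ be obtained from $N_\sigma$ with $\sigma\equiv1$ by replacing that entry with $1+\Psi(w)$. Then $|N_\sigma|=|N|$ for every admissible $\sigma$. We have $N(:,w,:)=C_1+\Phi(w)C_2+\Psi(w)C_3$ for fixed integer matrices $C_i$, so $N$ has integer cores of constant dimensions. Give the first and the last nontrivial prefix cuts the \emph{budget} $19$, and the prefix cuts between them the budget $35$.

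\begin{lemma}\label{lem:budget}
The tensor $|N|$ has a signing whose ranks are within these budgets if and only if an admissible tensor of TT rank at most two exists.
\end{lemma}

\begin{proof}
\textbf{If part.} Take $N_\sigma$. Its rank is at most $19$ at the two outer cuts, and at most $9+8+9\cdot2=35$ at the others.

\textbf{Only if part.} Let $Y$ be such a signing. The leading $19\times19$ block of $Y(:,w,:)$ is a diagonal matrix $\diag(g_1(w),\dots,g_{19}(w))$, and no $g_l$ is identically zero. The first $19$ rows of the first unfolding are therefore independent, and they span all its rows. The same holds for the columns of the last unfolding. Hence
\[
Y(:,w,:)=F'\diag\bigl(g_1(w),\dots,g_{19}(w)\bigr)F''^{\top},
\]
where $F'$ and $F''$ do not depend on $w$ and have $I_{19}$ as their top block. Comparing moduli in the first $19$ columns and in the first $19$ rows gives $|F'|=|F''|=F$.

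The entry in position $(19+l,19+l)$ is thus $\pm(g_l+\theta_lg_{l+1})$, with $\theta_l\in\{\pm1\}$ independent of $w$. Multiplying each $g_l$ by a constant sign, we may assume that all $\theta_l$ equal $1$. The entries of modulus two then show that $g_1=\dots=g_9=:\sigma_1$ and $g_{11}=\dots=g_{19}=:\sigma_2$. The entries for $l=9,10$ give
\[
(\sigma_1+g_{10})^2=(1+\Phi)^2,\qquad(\sigma_2+g_{10})^2=(1+\Psi)^2 .
\]
Since $g_{10}^2=\Phi^2=\Psi^2$, we get $\sigma_1g_{10}=\Phi$ and $\sigma_2g_{10}=\Psi$. So $\sigma=\sigma_1\circ\sigma_2$ is admissible.

At an inner cut, the unfolding of $Y$ contains a block diagonal matrix formed by the unfoldings of the $g_l$. If $\sigma_1,\sigma_2$ have ranks $k_1,k_2$ at this cut, then $9(k_1+k_2)\leq35$. Hence $k_1+k_2\leq3$, and $\sigma$ has rank at most $k_1k_2\leq2$.
\end{proof}

\begin{theorem}\label{thm:hard}
\textsc{TT-Signing} is NP-hard for every fixed $r\geq36$.
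\end{theorem}

\begin{proof}
It remains to make all budgets equal. Number the modes of $N$ from $1$ to $n$. Let $r_j$ be the budget of the cut $[j]$, and put $k_j=r-r_j\geq1$ and $k_0=k_n=1$. Let $E$ be the $0/1$ tensor whose $j$th index is a pair $(i'_{j-1},i_j)\in[k_{j-1}]\times[k_j]$, and which equals one exactly when $i_j=i'_j$ for all $j\in[n-1]$. Its unfolding at $[j]$ has rank $k_j$ and contains $I_{k_j}$ as a submatrix, so no signing of $E$ has smaller rank there.

Let $N'$ be the direct sum of $N$ and $E$: each mode is indexed by the disjoint union of the two index sets, and entries with indices from both are zero. At every nontrivial prefix cut, the ranks of the two parts add. So $|N'|$ has a signing of TT rank at most $r$ if and only if $|N|$ has a signing within the budgets. The cores of $X=N'^{\circ2}$ are the Kronecker squares of those of $N'$ and are computable in polynomial time. Lemmas~\ref{lem:completion} and~\ref{lem:budget} finish the proof.
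\end{proof}

\section{Gluing signings and a fixed-parameter algorithm}\label{sec:positive}

Throughout this section, we fix $r\geq1$ and put $D=2^{r-1}$.

\subsection{The states of a matrix}

For a matrix $X\in\C^{U\times V}$, let $\cl(X)\subseteq\C^V$ be the common zero set of all polynomials of degree at most $D$ that vanish on the rows of $X$. It contains the rows and lies in their span. We call its irreducible components the \emph{states} of $X$.

\begin{lemma}\label{lem:multi}
If a multilinear map $T$ sends every tuple of rows of $X_1,\dots,X_\ell$ to a row of $X_0$, then it sends $\cl(X_1)\times\dots\times\cl(X_\ell)$ into $\cl(X_0)$.
\end{lemma}

\begin{proof}
Let $f$ have degree at most $D$ and vanish on the rows of $X_0$. Then $f(T(z^1,\dots,z^\ell))$ has degree at most $D$ in each $z^j$ and vanishes on tuples of rows. Replace the rows by points of $\cl(X_j)$, one argument at a time.
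\end{proof}

Now let $X=(WH)^{\circ2}$, where $W\in\C^{U\times k}$ and $H\in\C^{k\times V}$ both have rank $k$, and $1\leq k\leq r$. Write $w_u^\top$ for the rows of $W$ and $h_v$ for the columns of $H$.

\begin{lemma}\label{lem:lift}
\textup{(a)} Let $\Omega\supseteq\C$ be an algebraically closed field, and let $z\in\Omega^V$ satisfy the equations of $\cl(X)$. Then there are $w\in\Omega^k$ and $\lambda\in\Omega^U$ with
\begin{equation}\label{eq:lift}
z_v=(w^\top h_v)^2\ \text{ for all }v,\qquad ww^\top=\sum_u\lambda_uw_uw_u^\top,\qquad z=\sum_u\lambda_uX(u,:).
\end{equation}
\textup{(b)} The matrix $X$ has at most $2^{r^2}$ states.
\end{lemma}

\begin{proof}
Let $K=\{w\in\C^k: ww^\top\in\spn_u(w_uw_u^\top)\}$ and $q(w)=(w^\top H)^{\circ2}$. Each coordinate of $w$ is a linear combination of the forms $w^\top h_v$, whose squares are the coordinates of $q$. So $q$ is a finite morphism, and $q(K)$ is closed by (A2).

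The set $q(K)$ is obtained from the cone $\{ww^\top:w\in\C^k\}$ by intersecting with a linear subspace and then applying the linear map $S\mapsto(h_v^\top Sh_v)_v$. By (A1), it has degree at most $2^{k-1}\leq D$, and it is defined by polynomials of degree at most $D$. It contains the rows of $X$. Hence $\cl(X)\subseteq q(K)$. This gives the first two identities in~\eqref{eq:lift} over $\C$, and then over $\Omega$ by (A4). The third follows from the first two.

For (b), the set $K\cap q^{-1}(\cl(X))\subseteq\C^k$ is defined by polynomials of degree at most $2D=2^r$. By (A1), it has at most $2^{rk}$ irreducible components. The map $q$ sends it onto $\cl(X)$.
\end{proof}

Let $c$ be a state of $X$. Its coordinate ring $\C[c]$ is a domain, generated by the coordinate functions $z_v$. Fix an algebraic closure $\Omega_c$ of its field of fractions, and define
\[
L_c=\spn_\C\{y\in\Omega_c:\ y^2=z_v\text{ for some }v\},\qquad B_c=\text{the $\C$-algebra generated by }L_c .
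\]
The algebra $B_c$ is a domain that contains $\C[c]$ and is integral over it. Apply Lemma~\ref{lem:lift}(a) to $z=(z_v)_v\in\Omega_c^V$. The square roots of $z_v$ are $\pm w^\top h_v$, and the $h_v$ span $\C^k$. So $L_c$ is the span of the $k$ entries of $w$, and
\begin{equation}\label{eq:dim}
\dim L_c\leq r .
\end{equation}
The $\lambda_u$ solve a linear system with a complex coefficient matrix and right-hand side $ww^\top$. We may therefore take both $w$ and $\lambda$ in~\eqref{eq:lift} to have entries in $B_c$.

\subsection{The gluing theorem}\label{sec:gluing}

\begin{theorem}[Gluing]\label{thm:glue}
Let $M$ be a nonnegative tensor and $\mathcal A$ a laminar family of cuts. Suppose that $M_A$ has signless rank at most $r$ for each $A\in\mathcal A$. Then $M$ has a signing $Y$ such that $\rank(Y_A)\leq r2^{r^2}$ for all $A\in\mathcal A$.
\end{theorem}

Put $X=M^{\circ2}$. We may assume that $X\neq0$, that $\emptyset\notin\mathcal A$, and that $[n]\in\mathcal A$; the unfolding at $[n]$ is a single column. The \emph{children} of $A\in\mathcal A$ are the maximal members $A_1,\dots,A_\ell$ of $\mathcal A$ strictly contained in $A$. They are disjoint, and $\ell=0$ is allowed. A row index of $X_A$ has the form $u=(u_1,\dots,u_\ell,a)$, where $u_j$ is a row index of $X_j:=X_{A_j}$ and $a$ indexes the remaining modes of $A$.

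Fix $A$ and $a$. There is a multilinear map $T$ on the product of the row spaces of $X_1,\dots,X_\ell$ such that
\begin{equation}\label{eq:T}
T\bigl(X_1(u_1,:),\dots,X_\ell(u_\ell,:)\bigr)=X_A\bigl((u_1,\dots,u_\ell,a),:\bigr).
\end{equation}
It is well defined because each coordinate of the right-hand side, as a function of $u_j$, is a column of $X_j$, and so respects all linear relations between the rows of $X_j$. The key step is to lift $T$ to the algebras of square roots. Tensor products are over $\C$, and the empty product is $\C$.

\begin{lemma}\label{lem:node}
Let $c_j$ be a state of $X_j$, and let $z^j$ be its vector of coordinate functions, for $j\in[\ell]$. Then there are a state $c$ of $X_A$ and a $\C$-algebra homomorphism
\[
\varphi:B_c\to B_{c_1}\otimes\dots\otimes B_{c_\ell}\qquad\text{with}\qquad\varphi(z_v)=T(z^1,\dots,z^\ell)_v\ \text{ for all }v.
\]
\end{lemma}

\begin{proof}
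Write $B^{(j)}=B_{c_1}\otimes\dots\otimes B_{c_j}$. This is a domain by (A2).

\medskip\noindent\textbf{Step 1: The coordinates of $T$ are squares.}
We show by induction on $j$ that, for all $u_{j+1},\dots,u_\ell$ and $v$, the element
\[
t=T\bigl(z^1,\dots,z^j,X_{j+1}(u_{j+1},:),\dots,X_\ell(u_\ell,:)\bigr)_v
\]
is a square in $B^{(j)}$. For $j=0$ it is a complex number. Let $j\geq1$, and let $t_u$ be the same expression with $z^j$ replaced by $X_j(u,:)$. By induction, $t_u=b_u^2$ with $b_u\in B^{(j-1)}$.

The vector $(t_u)_u$ is a multilinear function of $z^1,\dots,z^{j-1}$. When these arguments are rows, it is a column of $X_j$. By Lemma~\ref{lem:multi}, it satisfies the equations of $\cl(X_j^\top)$ identically on $c_1\times\dots\times c_{j-1}$, hence in $B^{(j-1)}$.

Write $X_j=(WH)^{\circ2}$ with factors of full rank $k\leq r$. Apply Lemma~\ref{lem:lift}(a) to $X_j^\top$, over an algebraic closure $\Omega$ of the field of fractions of $B^{(j-1)}$. We obtain $h\in\Omega^k$ with $(w_u^\top h)^2=b_u^2$ for all $u$. Thus $w_u^\top h=\pm b_u\in B^{(j-1)}$. Since the $w_u$ span $\C^k$, the entries of $h$ lie in $B^{(j-1)}$.

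Finally, take $w$ and $\lambda$ with entries in $B_{c_j}$ that satisfy~\eqref{eq:lift} for $z^j$. In $B^{(j)}$,
\[
t=\sum_u\lambda_ut_u=h^\top\Bigl(\sum_u\lambda_uw_uw_u^\top\Bigr)h=(w^\top h)^2 .
\]

\medskip\noindent\textbf{Step 2: Constructing the homomorphism.}
The set $c_1\times\dots\times c_\ell$ is irreducible. By Lemma~\ref{lem:multi}, $T$ maps it into $\cl(X_A)$, hence into one state $c$. So $z_v\mapsto T(z^1,\dots,z^\ell)_v$ defines a homomorphism $\C[c]\to B^{(\ell)}$. By (A3), it extends to a homomorphism $\varphi$ from $B_c$ to an algebraic closure of the field of fractions of $B^{(\ell)}$.

If $y^2=z_v$, then $\varphi(y)$ is a square root of $T(z^1,\dots,z^\ell)_v$. By Step~1, all square roots of this element lie in $B^{(\ell)}$. These $y$ generate $B_c$, so $\varphi(B_c)\subseteq B^{(\ell)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
For every $A$, $a$ and $(c_1,\dots,c_\ell)$, fix one pair $(c,\varphi)$ given by Lemma~\ref{lem:node}.

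\medskip\noindent\textbf{Step 1: From the leaves to the root.}
To each $A\in\mathcal A$ and each row index $u$ of $X_A$, we attach a state $c(u)$ and a homomorphism $\ev_u:B_{c(u)}\to\C$ such that
\begin{equation}\label{eq:ev}
\ev_u(z_v)=X_A(u,v)\quad\text{for all }v .
\end{equation}
For $u=(u_1,\dots,u_\ell,a)$, let $(c,\varphi)$ be the pair fixed for $a$ and $(c(u_1),\dots,c(u_\ell))$, and put
\[
c(u)=c,\qquad \ev_u(y)=(\ev_{u_1}\otimes\dots\otimes\ev_{u_\ell})(\varphi(y)).
\]
Then~\eqref{eq:ev} follows by induction from~\eqref{eq:T}.

\medskip\noindent\textbf{Step 2: Defining the signing.}
The unfolding at $[n]$ has a single column $v$. For each of its states $c$, choose $y_{c,v}\in B_c$ with $y_{c,v}^2=z_v$, and define
\[
Y(u)=\ev_u(y_{c(u),v}).
\]
By~\eqref{eq:ev}, $Y(u)^2=X(u)\geq0$. So $Y$ is real, and it is a signing of $M$.

\medskip\noindent\textbf{Step 3: From the root to the leaves.}
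We claim that for every $A\in\mathcal A$, every state $c$ of $X_A$ and every column index $v$, there is $y_{c,v}\in B_c$ such that
\begin{equation}\label{eq:factor}
y_{c,v}^2=z_v,\qquad\text{and}\qquad Y_A(u,v)=\ev_u(y_{c,v})\ \text{ whenever }c(u)=c .
\end{equation}
This holds for $[n]$. Assume it for $A$, and consider a child, say $A_1$. Let $c_1$ be a state of $X_1$, and let $v_1=(u_2,\dots,u_\ell,a,v)$ be a column index of $X_1$. Let $(c,\varphi)$ be the pair fixed for $a$ and $(c_1,c(u_2),\dots,c(u_\ell))$. Put
\[
y_{c_1,v_1}=(\mathrm{id}\otimes\ev_{u_2}\otimes\dots\otimes\ev_{u_\ell})\bigl(\varphi(y_{c,v})\bigr)\in B_{c_1}.
\]
Its square is $T(z^1,X_2(u_2,:),\dots,X_\ell(u_\ell,:))_v$. This equals the coordinate $z^1_{v_1}$, because both are linear in $z^1$ and they agree on the rows of $X_1$. If $c(u_1)=c_1$, then Step~1 uses this same pair $(c,\varphi)$ for $u=(u_1,\dots,u_\ell,a)$. Therefore
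\[
\ev_{u_1}(y_{c_1,v_1})=\ev_u(y_{c,v})=Y_A(u,v)=Y_{A_1}(u_1,v_1),
\]
which proves the claim.

\medskip\noindent\textbf{Step 4: Bounding the ranks.}
In~\eqref{eq:factor}, $y_{c,v}$ lies in $L_c$ and $\ev_u$ is linear. By~\eqref{eq:dim}, the rows of $Y_A$ with a given state $c(u)$ span a space of dimension at most $r$. There are at most $2^{r^2}$ states by Lemma~\ref{lem:lift}(b).
\end{proof}

\paragraph{Discussion.} Taking $M=X^{\circ1/p}$ gives the corresponding statement for entrywise powers, with the same bound for every $p$. If each unfolding $X_A$, $A\in\mathcal A$, has an exact EPMF of rank at most $r$, then $X=|Y|^{\circ p}$ for one tensor $Y$ of rank at most $r2^{r^2}$ at every cut in $\mathcal A$.

\subsection{Fixed-parameter algorithm for tensor trains}\label{sec:algo}

The unfoldings of a tensor train are exponentially large, so the algorithm of~\cite{gssv} cannot be run on them directly. However, the construction above depends only on submatrices whose size is bounded in terms of $r$.

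\begin{theorem}\label{thm:algo}
There are a computable function $f$ and a deterministic algorithm with the following property. On an instance $(X,r)$ of \textsc{TT-Signing} of bit size $b$, it runs in time $f(r)\,b^{O(1)}$ and does one of the following:
\begin{enumerate}
\item it reports, correctly, that some prefix unfolding of $X$ has square root rank greater than $r$, so that the instance is a no-instance;
\item it outputs cores of size at most $r2^{r^2}$, with complex algebraic entries, of a real tensor $Y$ with $Y^{\circ2}=X$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, \emph{bounded} means bounded by a computable function of $r$.

\medskip\noindent\textbf{Step 1: Minimizing the input.}
By Gaussian elimination, compute rational cores $G_j(a)$ of size $R_{j-1}\times R_j$, where $R_j=\rank(X_{[j]})$. The case $X=0$ is trivial. The entrywise square of a matrix of rank at most $r$ has rank at most $\binom{r+1}{2}$, so we reject if some $R_j$ is larger. Write $X_{[j]}(u,v)=\alpha(u)\beta(v)$, where $\alpha(u)$ and $\beta(v)$ are the products of the cores along the prefix $u$ and the suffix $v$.

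\medskip\noindent\textbf{Step 2: Selecting prefixes and suffixes.}
Let $\mu(\alpha)$ be the vector of all monomials of degree at most $D$ in $\alpha$. It has bounded length. Find a set $P_j$ of prefixes of length $j$ whose vectors $\mu(\alpha(u))$ form a basis of the span of all such vectors. Since $\mu(\alpha G_j(a))$ is linear in $\mu(\alpha)$, we can extract $P_j$ from $P_{j-1}\times[d_j]$. Find sets $Q_j$ of suffixes in the same way. These sets have bounded size, and the numbers involved have polynomial bit size.

A polynomial of degree at most $D$ that vanishes at $\alpha(u)$ for $u\in P_j$ vanishes at $\alpha(u)$ for every prefix $u$ of length $j$. Let $Z_j\subseteq\C^{R_j}$ be the common zero set of these polynomials. The injective linear map $\alpha\mapsto(\alpha\beta(v))_v$ identifies $Z_j$ with $\cl(X_{[j]})$.

\medskip\noindent\textbf{Step 3: Solving the small signing problems.}
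For each $j$, try all signs for the entrywise square root of $X_{[j]}(P_j,Q_j)$. Reject if none gives rank at most $r$. Otherwise, this submatrix equals $(WH)^{\circ2}$, with factors of full rank $k\leq r$.

Every row of $X_{[j]}(:,Q_j)$ lies in $\cl(X_{[j]}(P_j,Q_j))$. By Lemma~\ref{lem:lift}(a), we can add rows to $W$ to factor $X_{[j]}(:,Q_j)$. Likewise, every column of $X_{[j]}$ lies in $\cl(X_{[j]}(:,Q_j)^\top)$, so we can then add columns to $H$ to factor all of $X_{[j]}$. These extensions are not computed. They show that Lemma~\ref{lem:node} applies to the prefix cuts. Since the $h_v$ with $v\in Q_j$ span $\C^k$, they also show that each $L_c$ is spanned by the square roots of the $z_v$ with $v\in Q_j$.

\medskip\noindent\textbf{Step 4: Computing the states.}
Decompose $Z_j$ into its components $c$. For each one, consider the closed set
\[
\{y\in\C^{Q_j}:\ \text{there is $\alpha\in c$ with }y_v^2=\alpha\beta(v)\text{ for all }v\in Q_j\}.
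\]
The vectors $\beta(v)$, $v\in Q_j$, span $\C^{R_j}$. So $\alpha=\pi_j(y)$ is a linear function of $y^{\circ2}$, and $\pi_j$ is a finite surjection from this set to $c$. Choose a component $\tilde c$ that maps onto $c$. Its coordinate ring is a domain generated over $\C[c]$ by square roots of the $z_v$, $v\in Q_j$. We may thus identify it with $B_c$, and the linear forms on $\tilde c$ with $L_c$. By~\eqref{eq:dim}, $\tilde c$ spans a subspace of dimension at most $r$.

\medskip\noindent\textbf{Step 5: Computing the transitions.}
For each $j\geq2$, each $a\in[d_j]$ and each state $c'$ at $[j-1]$, find a state $c$ at $[j]$ and a matrix $\Gamma$ such that
\begin{equation}\label{eq:transition}
y\Gamma\in\tilde c\quad\text{and}\quad\pi_j(y\Gamma)=\pi_{j-1}(y)G_j(a)\qquad\text{for all row vectors }y\in\tilde c' .
\end{equation}
A solution exists. Indeed, Lemma~\ref{lem:node} gives $\varphi:B_c\to B_{c'}$ with $\varphi(z_v)=z_{av}$. It sends square roots of coordinates to square roots of coordinates, so $\varphi(L_c)\subseteq L_{c'}$. The morphism $\tilde c'\to\tilde c$ that it defines is therefore linear, and it satisfies~\eqref{eq:transition}. For $j=1$ and each $a\in[d_1]$, find a state $c$ and a point $y\in\tilde c$ with $\pi_1(y)=G_1(a)$.

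\medskip\noindent\textbf{Step 6: Assembling the cores.}
At the cut $[j]$, use the direct sum of the spaces $\spn(\tilde c)$ over all states. It has dimension at most $r2^{r^2}$. The first core consists of the points found in Step~5. For $j\geq2$, the core of the letter $a$ maps the summand $c'$ to the summand $c$ by $\Gamma$. By induction, the product of the cores along a prefix $u$ is a point $y$ of a single $\tilde c$, with $\pi_j(y)=\alpha(u)$. For $j=n$, this point is a scalar with $y^2=X(u)$. Composing the last core with the sum over the summands gives $Y$.

\medskip\noindent\textbf{Running time.}
Apart from linear algebra, we solve a bounded number of problems for each pair $(j,a)$. Each has a bounded number of variables and equations, of bounded degree. Steps~3 and~4 start from rational data of polynomial bit size, and Step~5 uses only the output of Step~4 at two adjacent cuts. So degrees and bit sizes do not accumulate along the train. By (A5), the total time is $f(r)\,b^{O(1)}$.
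\end{proof}

Real cores of at most twice this size are obtained by writing complex numbers as real $2\times2$ matrices.

\section{A lower bound on the cost of gluing}\label{sec:lower}

We now show that the bound in Theorem~\ref{thm:glue} cannot be replaced by $2^{r^{o(1)}}$.

\begin{theorem}\label{thm:lower}
Let $t\geq0$ be an integer and $r=10\cdot2^t+1$. There is a nonnegative integer tensor $M$ with $2^{t+2}+1$ modes such that
\begin{enumerate}
\item every prefix unfolding and every singleton unfolding of $M$ has signless rank at most $r$;
\item every signing of $M$ has TT rank and Tucker rank at least $2^{(3/2)^t/2}-1$.
\end{enumerate}
Since $\log_2(3/2)>0.58$, this bound is $2^{\Omega(r^{0.58})}$.
\end{theorem}

\subsection{Disjoint supports that are hard to separate}

\paragraph{The construction.} We define two nonnegative integer tensors $\Phi_0,\Phi_1$ of \emph{level} $t$, with $2^{t+1}$ modes. At level $0$, they are the matrices $\Phi_1=I_5$ and $\Phi_0=\mathbf 1_{5\times5}-I_5$.

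An index $w$ of level $t+1$ consists of four indices $w^1,w^2,w^3,w^4$ of level $t$. The modes of $w$ form two consecutive halves. The $i$th mode of the first half is the pair $(w^1_i,w^3_i)$, and the $i$th mode of the second half is $(w^2_i,w^4_i)$. The tensors of level $t+1$ are
\begin{align*}
\Phi_1'(w)&=\Phi_1(w^1)\Phi_1(w^2)+\Phi_1(w^3)\Phi_1(w^4),\\
\Phi_0'(w)&=\Phi_0(w^1)\Phi_0(w^4)+\Phi_0(w^3)\Phi_0(w^2).
\end{align*}
A \emph{separator} is a tensor over $\F$ that equals $1$ on the support of $\Phi_1$ and $0$ on the support of $\Phi_0$.

\begin{lemma}\label{lem:sep}
At level $t$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] The tensors $\Phi_0$ and $\Phi_1$ have disjoint supports, and their TT and Tucker ranks are at most $5\cdot2^t$.
\item[\textup{(b)}] Every separator has TT rank and Tucker rank at least $2^{(3/2)^t/2}$ over $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
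(a) Each term of $\Phi'_1$ shares an argument with each term of $\Phi_0'$. So $\Phi_0\circ\Phi_1=0$ implies $\Phi_0'\circ\Phi_1'=0$. Each term has one factor in each half. A prefix or singleton cut splits at most one half, and induces there a cut of the same type. Hence the rank bound doubles from one level to the next.

(b) View each tensor as a matrix, with the odd modes indexing the rows and the even modes indexing the columns. All ranks in this part are over $\F$. We construct matrices $P$ and $Q$ over $\F$, supported inside the supports of $\Phi_1$ and $\Phi_0$ respectively, such that $\Lambda=P+Q$ has much smaller rank than $P$.

At level $0$, take $P=\Phi_1$ and $Q=\Phi_0$. At the next level, with Kronecker factors in the order $w^1,w^2,w^3,w^4$, take
\begin{align*}
P'&=P\otimes P\otimes\Lambda\otimes\Lambda+Q\otimes Q\otimes P\otimes P,\\
Q'&=Q\otimes Q\otimes Q\otimes\Lambda+Q\otimes Q\otimes P\otimes Q.
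\end{align*}
The two terms of $P'$ have $P$ in positions $1,2$ and in positions $3,4$, respectively. The two terms of $Q'$ have $Q$ in positions $2,3$ and in positions $1,4$, respectively. Since $\Phi_0,\Phi_1\geq0$, the support conditions are preserved. Over $\F$, we have $P\otimes P+Q\otimes\Lambda+P\otimes Q=\Lambda\otimes\Lambda$, and therefore
\[
\Lambda'=P'+Q'=(P\otimes P+Q\otimes Q)\otimes\Lambda\otimes\Lambda=(P\otimes\Lambda+\Lambda\otimes Q)\otimes\Lambda\otimes\Lambda .
\]

Let $p,q,l$ be the ranks of $P,Q,\Lambda$. Then $|p-q|\leq l$. If $p>0$, then $l>0$, because $P$ and $Q$ have disjoint supports. Put $\kappa=p/l$, which equals $5$ at level $0$. Whenever $\kappa\geq5$,
\[
\rank(\Lambda')\leq(2p+l)l^3,\qquad\rank(P')\geq q^2p^2-p^2l^2\geq p^3(p-2l).
\]
So the ratio at the next level satisfies
\[
\kappa'\geq\kappa^3\,\frac{\kappa-2}{2\kappa+1}\geq\frac{\kappa^3}{4},\qquad\text{that is,}\qquad \frac{\kappa'}2\geq\Bigl(\frac\kappa2\Bigr)^3 .
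\]
At level $t$, this gives $\kappa\geq2\cdot(5/2)^{3^t}\geq2^{3^t}$.

A separator $L$ satisfies $L\circ\Lambda=P$. As a matrix, it therefore has rank at least $\kappa$. If its TT rank or its Tucker rank is $s$, then it is a sum of at most $s^{2^{t+1}}$ rank-one tensors. Hence $s^{2^{t+1}}\geq2^{3^t}$.
\end{proof}

\subsection{From separation to signing}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Phi_0,\Phi_1$ of level $t$, with index set $\mathcal W$. Let $C=\Phi_0+\Phi_1$, let $\mathcal D$ be the support of $C$, and let $\chi$ be the indicator function of the support of $\Phi_1$. Put $\varepsilon(w,w')=(-1)^{\chi(w)\chi(w')}$. For $w,w'\in\mathcal W$ and $\theta\in[2^{|\mathcal W|^2}+1]$, define
\[
N(\theta,w,w')=\theta\,C(w)+\varepsilon(w,w')\,C(w'),\qquad M=|N| .
\]
The mode $\theta$ comes first, then the modes of $w$, then those of $w'$.

\medskip\noindent\textbf{Step 1: Each unfolding can be signed.}
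Since the supports of $\Phi_0$ and $\Phi_1$ are disjoint, $M$ has the two signings
\begin{align*}
N&=\theta\,C(w)+\Phi_0(w')+(-1)^{\chi(w)}\Phi_1(w'),\\
\varepsilon N&=\theta\,\Phi_0(w)+\theta\,(-1)^{\chi(w')}\Phi_1(w)+C(w').
\end{align*}
A prefix or singleton cut splits the modes of at most one of $w$ and $w'$. If it does not split $w$, use the first signing. Otherwise, use the second. By Lemma~\ref{lem:sep}(a), the rank is at most $1+2\cdot5\cdot2^t=r$.

\medskip\noindent\textbf{Step 2: A common signing gives low-rank tensors over $\F$.}
Fix one type of cut, prefix or singleton. Let $S$ be a $\pm1$ tensor such that $S\circ N$ has rank at most $s$ at all cuts of this type. By the pigeonhole principle, two values of $\theta$ have the same sign pattern $S(\theta,\cdot,\cdot)=:\sigma$. The tensors
\[
\sigma(w,w')\,\varepsilon(w,w')\,C(w')\qquad\text{and}\qquad\sigma(w,w')\,C(w)
\]
are linear combinations of these two slices of $S\circ N$. So they also have rank at most $s$ at all cuts of this type. Write $\sigma\varepsilon=(-1)^{L_1}$ and $\sigma=(-1)^{L_2}$, where $L_1,L_2$ have entries in $\{0,1\}$. Over $\F$,
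\begin{equation}\label{eq:split}
L_1(w,w')+L_2(w,w')=\chi(w)\chi(w').
\end{equation}

Consider a cut of the chosen type among the modes of $w$. All modes of $w'$ lie on one side of it. Restrict to $w'\in\mathcal D$ and divide by $C(w')$. This shows that $\sigma\varepsilon$, on $\mathcal W\times\mathcal D$, has rank at most $s$ at this cut. So $L_1=(1-\sigma\varepsilon)/2$ has rank at most $s+1$ there, over the reals and hence over $\F$. Taking linear combinations over $w'$ does not increase this rank. Thus every tensor in
\[
\mathcal S_1=\spn_{\F}\{L_1(\cdot,w'):w'\in\mathcal D\}
\]
has rank at most $s+1$ at all cuts of the chosen type. The same argument, applied to $\sigma(w,w')C(w)$ and to cuts among the modes of $w'$, gives this bound for every tensor in
\[
\mathcal S_2=\spn_{\F}\{L_2(w,\cdot):w\in\mathcal D\}.
\]

\medskip\noindent\textbf{Step 3: One of these tensors is a separator.}
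Suppose that no member of $\mathcal S_1$ or $\mathcal S_2$ agrees with $\chi$ on $\mathcal D$. Then, for $i=1,2$, there is a linear functional $\xi_i$ on $\F^{\mathcal D}$ that vanishes on the restrictions of the members of $\mathcal S_i$ and satisfies $\xi_i(\chi)=1$. Applying $\xi_1\otimes\xi_2$ to~\eqref{eq:split} on $\mathcal D\times\mathcal D$ gives $0=1$.

So $\mathcal S_1$ or $\mathcal S_2$ contains a separator. By Lemma~\ref{lem:sep}(b), $s+1\geq2^{(3/2)^t/2}$.
\end{proof}

\paragraph{Discussion.} The example has $O(r)$ modes, but these modes are large, and we have not tried to reduce their sizes. It shows that a tensor can be hard to represent by a squared tensor train for a reason that none of its prefix unfoldings reveals.

\section{Conclusion}\label{sec:concl}

In every tree format, the signless ranks of the unfoldings control the rank of the best common signing, independently of the size of the tensor (Theorem~\ref{thm:glue}). For tensor trains and Tucker decompositions, the worst-case relation between the two is $2^{r^{\Theta(1)}}$ (Theorem~\ref{thm:lower}). For inputs given as tensor trains, the upper bound can be reached in FPT time (Theorem~\ref{thm:algo}), while the exact problem is NP-hard for every fixed rank $r\geq36$ (Theorem~\ref{thm:hard}).

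Several questions remain open. The optimal power of $r$ in the exponent lies between $\log_2(3/2)$ and $2$. We do not know the least fixed rank at which \textsc{TT-Signing} is NP-hard, nor whether an FPT algorithm can achieve a polynomial loss in the rank. Theorem~\ref{thm:lower} only shows that such an algorithm could not base its rejections on the signless ranks of the prefix unfoldings. Our proof of the gluing theorem also does not cover crossing cuts, complex phases in place of signs, or approximate representations.

{\small
\begin{thebibliography}{99}

\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy: \emph{Algorithms in Real Algebraic Geometry}, 2nd edn. Springer (2006).

\bibitem{bell} J. Bell, D. Smertnig: Noncommutative rational P\'olya series. Selecta Math. 27 (2021). arXiv:1906.07271.

\bibitem{chistov} A.L. Chistov: Algorithm of polynomial complexity for factoring polynomials and finding the components of varieties in subexponential time. J. Soviet Math. 34 (1986).

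\bibitem{fawzi} H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson, R.R. Thomas: Positive semidefinite rank. Math. Program. 153 (2015).

\bibitem{garey} M.R. Garey, D.S. Johnson: \emph{Computers and Intractability}. Freeman (1979).

\bibitem{gssv} N. Gillis, S. Saha, S. Sicilia, A. Vandaele: On the complexity of low-rank matrix signing and entrywise power matrix factorization. arXiv:2607.04875 (2026).

\bibitem{glasser} I. Glasser, R. Sweke, N. Pancotti, J. Eisert, J.I. Cirac: Expressive power of tensor-network factorizations for probabilistic modeling. NeurIPS (2019). arXiv:1907.03741.

\bibitem{goucha} A.P. Goucha, J. Gouveia: The phaseless rank of a matrix. SIAM J. Appl. Algebra Geom. 5 (2021).

\bibitem{grasedyck} L. Grasedyck: Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl. 31 (2010).

\bibitem{hackbusch} W. Hackbusch, S. K\"uhn: A new scheme for the tensor representation. J. Fourier Anal. Appl. 15 (2009).

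\bibitem{han} Z.-Y. Han, J. Wang, H. Fan, L. Wang, P. Zhang: Unsupervised generative modeling using matrix product states. Phys. Rev. X 8 (2018).

\bibitem{heintz} J. Heintz: Definability and fast quantifier elimination in algebraically closed fields. Theoret. Comput. Sci. 24 (1983).

\bibitem{hs} J. Heintz, C.-P. Schnorr: Testing polynomials which are easy to compute. STOC (1980).

\bibitem{lang} S. Lang: \emph{Algebra}, revised 3rd edn. Springer (2002).

\bibitem{leewei} T. Lee, Z. Wei: The square root rank of the correlation polytope is exponential. arXiv:1411.6712 (2014).

\bibitem{loconte25} L. Loconte, S. Mengel, A. Vergari: Sum of squares circuits. AAAI (2025).

\bibitem{loconte24} L. Loconte, A.M. Sladek, S. Mengel, M. Trapp, A. Solin, N. Gillis, A. Vergari: Subtractive mixture models via squaring: representation and learning. ICLR (2024).

\bibitem{marker} D. Marker: \emph{Model Theory: An Introduction}. Springer (2002).

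\bibitem{mos} M. M\"uller-Olm, H. Seidl: A note on Karr's algorithm. ICALP (2004).

\bibitem{oseledets} I.V. Oseledets: Tensor-train decomposition. SIAM J. Sci. Comput. 33 (2011).

\bibitem{pitassi} T. Pitassi, R. Robere: Lifting Nullstellensatz to monotone span programs over any field. STOC (2018).

\bibitem{razborov} A.A. Razborov: Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica 10 (1990).

\bibitem{saul} L.K. Saul: A nonlinear matrix decomposition for mining the zeros of sparse data. SIAM J. Math. Data Sci. 4 (2022).

\bibitem{shaf} I.R. Shafarevich: \emph{Basic Algebraic Geometry 1}, 3rd edn. Springer (2013).

\end{thebibliography}}

\appendix
\section{Facts from algebraic geometry}\label{app:facts}

Closed sets are Zariski closed subsets of complex affine spaces. The degree of a closed set is the sum of the degrees of its irreducible components, so it bounds their number.

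\begin{enumerate}
\item[(A1)] \emph{Degrees}~\cite{heintz,hs}. Intersecting a closed set with a linear subspace does not increase its degree, and neither does taking the closure of its image under a linear map. A closed set of degree at most $\delta$ is the zero set of polynomials of degree at most $\delta$. A subset of $\C^k$ defined by any number of polynomials of degree at most $\delta$, with $\delta\geq1$, has degree at most $\delta^k$. The Veronese cone $\{ww^\top:w\in\C^k\}$ is closed and has degree $2^{k-1}$.

\item[(A2)] \emph{Finite maps and products}~\cite{shaf}. A finite morphism sends closed sets to closed sets. A product of irreducible closed sets is irreducible, and its coordinate ring is the tensor product of their coordinate rings. In particular, a tensor product over $\C$ of finitely generated $\C$-algebras that are domains is a domain.

\item[(A3)] \emph{Extension of homomorphisms}~\cite[Chapter~VII]{lang}. If a ring $B$ is integral over a subring $R$, then every homomorphism from $R$ to an algebraically closed field extends to $B$.

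\item[(A4)] \emph{Transfer}~\cite{marker}. A first-order statement about polynomial equations with complex coefficients that holds over $\C$ holds over every algebraically closed field containing $\C$.

\item[(A5)] \emph{Algorithms}. Consider polynomials with algebraic coefficients of total bit size $b$. Suppose that the number of variables, the number of polynomials, their degrees and the degrees of their coefficients are at most $\nu$. For a computable function $g$, the following can be done in time $g(\nu)\,b^{O(1)}$: computing the irreducible components of their zero set over $\C$~\cite{chistov}, and deciding a first-order formula built from them and finding an algebraic solution if one exists~\cite{bpr}. For the second task, complex variables are split into real and imaginary parts. The number and the degrees of the polynomials and algebraic numbers in the output are bounded in terms of $\nu$.
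\end{enumerate}

\end{document}
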